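# Calibrated Meta Dynamic Pricing: Replacing the Prior Without Learning It

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that has run $n$ related experiments would like to use them in place of the unknown Gaussian prior that generates the $d$-dimensional parameter of its next experiment. Learning this prior in total variation takes order $d^2$ experiments. We show that it can be replaced long before it can be learned. Our procedure takes $n=\tilde O(d/\epsilon^2)$ noisy past estimates, together with current data carrying an $\epsilon$ fraction of the prior's precision. In polynomial time it outputs a Gaussian belief that is *calibrated*: given the output, the parameter has exactly that distribution, up to a total variation error that enters $n$ only through logarithms. Acting on this belief is as good as knowing the prior, in every decision problem at once, and no method achieves a better tradeoff between $n$ and $\epsilon$, up to logarithms. For meta dynamic pricing with $N$ products, horizon $T$, well-conditioned features, and unknown prior mean and covariance, we obtain meta regret $\tilde O(d^{3/2}\sqrt N+d^2\sqrt T)$ against a Bayes-optimal meta oracle. We also show that $\tilde\Theta(d)$ products are necessary and sufficient for the price of an unknown prior to become negligible.

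## 1. Introduction

A retailer that launches a product has usually priced many similar products before, and those records say something about the demand it is about to face. Bastani, Simchi-Levi and Zhu (2022) model this by drawing each product's demand parameters from a common Gaussian prior with unknown mean and covariance. They ask what a seller loses by not knowing that prior.

The usual approach is to estimate the prior, widen the estimate to allow for its error, and act as if the result were true. This is hard to justify when products have many parameters. Bayesian guarantees require the algorithm's belief to be the actual conditional law of the parameter. An estimated prior stays far from the true one in total variation until the number of past products is of order $d^2$. Widening is not a general remedy: in linear bandits, Thompson sampling with a prior that is too wide by a constant factor can incur linear regret for a time exponential in $d$ (Hamidi and Bayati 2020).

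We show that the misspecification can be removed altogether. The seller announces a posterior precision slightly lower than her data justify. She then discards exactly as much of the current product's data as is needed to make the announcement true. The amount to discard depends on the unknown prior, so this step appears to be out of reach. However, it requires only *one draw* from a Gaussian whose mean and covariance are functions of that prior. We generate this draw from about $d$ past products. The sampling error of the history becomes part of the noise that the discarding step has to add anyway.

The result is an exchange rate between history and data. With $n$ past experiments, current data worth about a $\sqrt{d/n}$ fraction of the prior's precision make up fully for not knowing the prior, whatever decision follows. To turn this into revenue, we prove that a small amount of precision is worth little more than the pricing periods needed to collect it, however long the horizon is.

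### 1.1 Related Literature

For an unknown covariance, Bastani et al. (2022) obtain meta regret $\tilde O(d^4N^{1/2}T^{3/2})$ against Thompson sampling with the true prior, after $\tilde O(d^4T^2)$ exploration epochs. For linear bandits, Peleg et al. (2022) reduce the number of exploration epochs to $\tilde O(d^3)$. Their leading term is $\tilde O(d^{3/2}\sqrt N)$ times the regret of one epoch. Simchowitz et al. (2021) bound the effect of a wrong prior through its total variation error, which is subject to the $d^2$ barrier above. Kveton et al. (2021) and Basu et al. (2021) analyze Gaussian models with a known covariance and a hyperprior on the mean. You (2026) gives regret rates for designing a new experiment with a plug-in prior. These papers bound the cost of acting on an estimated or hierarchical prior. We construct a belief that is correct under every admissible true prior.

Statisticians have long known that plug-in empirical Bayes intervals have the wrong coverage (Morris 1983). Bootstrap corrections reduce the coverage error of particular intervals to a power of $1/n$ (Hall and Maiti 2006, Chatterjee et al. 2008). Our guarantee covers all events simultaneously, has superpolynomially small error, and holds when $n$ is nearly linear in $d$.

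Some sampling tasks are known to be easier than learning. About $d$ samples from a Gaussian with unknown covariance suffice to enlarge the sample by one (Axelrod et al. 2022), or to release a private sample (Ghazi et al. 2023, Iverson et al. 2025). As we do, the private samplers use the data as a source of noise with the unknown covariance. These results reproduce the source distribution. We must sample from a different distribution that depends nonlinearly on it, in the spirit of a Bernoulli factory (Keane and O'Brien 1994).

We borrow several tools. These are the comparison of Gaussian experiments (Blackwell 1953, Hansen and Torgersen 1974), rejection sampling and signed kernels as statistical reductions (Brennan et al. 2018, Lou et al. 2024), and polynomial approximation for Gaussian sampling (e.g., Chewi et al. 2023). Lemma 7 applies a change of measure to a nonnegative regret, an idea taken from the prior alignment argument of Bastani et al. (2022).

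### 1.2 Main Contributions

1. *Calibration.* We turn $\tilde O(d/\epsilon^2)$ noisy past estimates and a weak current signal into a calibrated belief that is at least as informative as the true prior (Theorem 1). The procedure does not depend on the decision problem (Corollary 1).
2. *Meta regret.* In dynamic pricing with well-conditioned features, the loss per product after $n\ge\tilde\Omega(d)$ products is $\tilde O(d\sqrt{d/n})$, where $T$ enters only through logarithms (Theorem 2). The loss also vanishes against the Bayes-optimal policy with no forced exploration (Theorem 3).
3. *Lower bounds.* The exchange rate $\sqrt{d/n}$ is optimal for every method (Theorem 4). With fewer than $cd$ products, every pricing policy can be made to lose a constant amount per period (Theorem 5).

## 2. Problem Formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the semidefinite order, and TV for total variation distance. A sum such as $x+\mathcal N(0,\Sigma)$ means that fresh independent noise is added to $x$. The symbols $c,C$ denote positive constants that may change between occurrences. The notation $\tilde O$ hides logarithmic factors.

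### 2.1 Model

We use the model of Bastani et al. (2022). There are $N$ epochs of $T$ periods, one epoch per product. Product $i$ has a parameter $\theta_i=(\alpha_i,\beta_i)\in\mathbb R^{2d}$, drawn independently from $\mathcal N(\theta_*,\Sigma_*)$. The seller knows neither $\theta_*$ nor $\Sigma_*$.

In period $t$ she sees a feature vector $x_{i,t}$, drawn independently from a known law $\mathcal P_i$. She posts a price $p_{i,t}\in[p_{\min},p_{\max}]$, where $0<p_{\min}<p_{\max}$, and observes the demand
$$D_{i,t}=\langle m_{i,t},\theta_i\rangle+\xi_{i,t},\qquad m_{i,t}=(x_{i,t},\,p_{i,t}x_{i,t}),\qquad \xi_{i,t}\sim\mathcal N(0,\sigma^2).$$
Her revenue is $p_{i,t}D_{i,t}$. Policies are non-anticipating and may be randomized.

### 2.2 Assumptions

**Assumption 1 (Boundedness).** $\|x_{i,t}\|\le x_{\max}$ and $\|\theta_*\|\le S$.

**Assumption 2 (Feature Covariance).** $\mathbb E[x_{i,t}x_{i,t}^\top]\succeq\lambda_0I$ for some $\lambda_0>0$.

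**Assumption 3 (Prior Covariance).** $\underline\lambda I\preceq\Sigma_*\preceq\overline\lambda I$ for some $\underline\lambda>0$.

These bounds and $\sigma$ are known. In the pricing results, constants depend only on $x_{\max},S,\underline\lambda,\overline\lambda,\sigma$, the price range, and the threshold $\lambda_e$ defined below. We display the dependence on $\lambda_0$, because taking traces shows that $\lambda_0\le x_{\max}^2/d$. We call the features *well-conditioned* if $\lambda_0=\Theta(1/d)$.

### 2.3 Background on Gaussian Signals

A *signal with precision $J\succeq0$* about $\theta$ is a vector $b$ with conditional law $\mathcal N(J\theta,J)$. Under the true prior, its posterior is
$$\mathcal N\big((\Sigma_*^{-1}+J)^{-1}(\Sigma_*^{-1}\theta_*+b),\ (\Sigma_*^{-1}+J)^{-1}\big).\tag{1}$$
Precisions of conditionally independent signals add. A signal can also be split.

**Lemma 1.** *Let $b$ have precision $J\succ0$, and let $0\preceq K\preceq J$. Then*
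$$b_1=KJ^{-1}b+\mathcal N(0,K-KJ^{-1}K),\qquad b_2=b-b_1$$
*are conditionally independent signals with precisions $K$ and $J-K$.*

*Proof.* The noise covariance is positive semidefinite because $K^{1/2}J^{-1}K^{1/2}\preceq I$. Given $\theta$, the pair is jointly Gaussian, $\mathbb Eb_1=K\theta$, and $\operatorname{Cov}(b_1)=\operatorname{Cov}(b_1,b)=K$. ∎

Keeping only $b_1$ is called *thinning* $b$ to precision $K$.

Fix an epoch. Let $W_h(\mu,\Sigma)$ be the largest expected revenue over $h$ periods when $\theta\sim\mathcal N(\mu,\Sigma)$. Finite-horizon dynamic programming gives a policy that attains it and is measurable in $(\mu,\Sigma)$. Let $U_h(J)$ be the expectation of $W_h$ at the posterior (1). This is the best revenue of a seller who knows the prior and starts with a signal of precision $J$. Extra information can be ignored, so $U_h$ is nondecreasing in $J$.

### 2.4 Meta Oracle and Meta Regret

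As in Bastani et al. (2022), an epoch begins with an *initialization*. Prices alternate between $p_{\min}$ and $p_{\max}$ until $V_{i,t}=\sum_{s\le t}m_{i,s}m_{i,s}^\top\succeq\lambda_eI$, or until the epoch ends. Let $\mathcal T_i$ be the length of the initialization. We call the epoch *complete* if the threshold is reached.

Given the features, a complete initialization yields the signal $b_i=\sigma^{-2}\sum_{t\le\mathcal T_i}m_{i,t}D_{i,t}$. Its precision is
$$J_i=\sigma^{-2}V_{i,\mathcal T_i}\succeq j_0I,\qquad j_0=\lambda_e/\sigma^2.$$

Our *meta oracle* knows the prior, performs the initialization, and then acts Bayes-optimally. The *meta regret* $\mathcal R_{N,T}$ of a policy is its expected revenue shortfall against this oracle. The oracle of Bastani et al. continues with Thompson sampling instead, and so earns no more than ours. Upper bounds on $\mathcal R_{N,T}$ therefore apply to their meta regret too.

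We also consider the shortfall $\mathcal R^*_{N,T}\ge\mathcal R_{N,T}$ against the *unrestricted oracle*, which knows the prior and acts Bayes-optimally from the first period.

## 3. `Calibrate` Algorithm

This section does not use the pricing model. The parameter lies in $\mathbb R^d$, and all constants are absolute. Section 4 applies the results with $2d$ in place of $d$.

### 3.1 Overview

Let $\theta\sim\mathcal N(\theta_*,\Sigma_*)$, where $\theta_*$ and $\Sigma_*\succ0$ are unknown. We are given a signal $b$ about $\theta$ with known precision $J$. We are also given a *history* $Y_1,\dots,Y_n$, independent of $(\theta,b)$, of i.i.d. draws from $\mathcal N(\theta_*,\Sigma_*+\Gamma)$. The matrix $\Gamma\succeq0$ is the known covariance of the measurement noise. For known $\kappa\ge1$ and $\epsilon\in(0,1]$, we assume only that
$$\Gamma\preceq\kappa\Sigma_*,\qquad J\succeq\epsilon\Sigma_*^{-1}.\tag{2}$$

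Half of the history gives a pilot estimate, which fixes the covariance that we announce. The other half is used to produce a randomized mean for which that covariance is correct.

### 3.2 Algorithm

**Additional Notation.** Fix an error level $\delta\in(0,1)$, and let $L=\log(e\kappa d/(\epsilon\delta))$. For sufficiently large constants $C_1$ and $C_2$, set
$$\omega=\frac\epsilon4,\quad \eta=\frac\omega{10},\quad a=1+2\kappa,\quad \ell=\lceil C_1L\rceil,\quad \tau=\frac{\eta}{\sqrt{20a\ell}},$$
$$k=\Big\lceil \frac{C_2\kappa^2(d+L)L^2}{\epsilon^2}\Big\rceil,\qquad k_0=\Big\lceil\frac{20a}\omega\Big\rceil,\qquad\gamma=\frac a{k_0\omega}.$$
Define the scalar functions
$$f(z)=\frac1{1+\eta z},\quad \psi(z)=\frac{zf(z)}{10},\quad g=\frac{1+\psi}2,\quad v=\frac{1-\psi^2}2,\quad \nu(z)=1+\frac{\eta z}a,$$
$$\varphi(z)=\Big(v(z)-\gamma\,\nu(z)f(z)^2-\frac{\nu(z)}{20\ell}\sum_{j=0}^{\ell-1}z^{2j}\Big)^{1/2}.\tag{3}$$
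Let $f_j,g_j,\varphi_j$ be the Taylor coefficients of $f,g,\varphi$ at $0$.

**Algorithm 1: `Calibrate`**

1. From the first half of the history, compute the sample mean $\theta_0$. Let $\Sigma_0$ be the sample covariance minus $\Gamma$.
2. Replace each remaining $Y$ by
$$X=\Sigma_0^{-1/2}(Y-\theta_0)+\mathcal N(0,\,2\kappa I-\Sigma_0^{-1/2}\Gamma\Sigma_0^{-1/2}).$$
Let $\bar x$ be the average of $k_0$ of these vectors, divided by $\sqrt\omega$.
3. The vector $\Sigma_0^{1/2}(b-J\theta_0)$ is a signal about $\vartheta=\Sigma_0^{-1/2}(\theta-\theta_0)$. Thin it to precision $2\omega I$, divide it by $\sqrt\omega$, and call the result $\bar b$.
4. Draw $\zeta\sim\mathcal N(0,I)$, and set $w_j=f_j\bar x+g_j\bar b+\varphi_j\zeta$.
5. Set $u_\ell=w_\ell$. For $j=\ell-1,\dots,0$, set $u_j=\texttt{Mult}(u_{j+1})+w_j$.
6. Return
$$\hat\theta=\theta_0+\frac{\sqrt\omega}{1+\omega}\Sigma_0^{1/2}u_0,\qquad\hat\Sigma=\frac{\Sigma_0}{1+\omega}.$$

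**Subroutine $\texttt{Mult}(u)$.** Set $y=u/(\tau\sqrt k)$. Take two unused vectors $X,X'$, form $Z=(X-X')/\sqrt2$, and accept $Z$ with probability $\min\{1,e^{\langle y,Z\rangle-1}\}$. Repeat until $k$ vectors $Z_1,\dots,Z_k$ have been accepted. Return
$$\frac1\eta\Big(\frac\tau{\sqrt k}\sum_{r=1}^kZ_r-au\Big).$$

If a step is undefined or the history runs out, the algorithm returns $(0,I)$. Its running time is polynomial in $n$ and $d$.

We can now state our main result.

**Theorem 1.** *Suppose that (2) holds and $n\ge C\kappa^2(d+L)L^3/\epsilon^2$. Then the joint law of $(\theta,\hat\theta,\hat\Sigma)$ is within TV distance $\delta$ of a law with the following properties.*

*(i) $\theta\sim\mathcal N(\theta_*,\Sigma_*)$ is independent of $\hat\Sigma$, and $(1+\epsilon)^{-1}\Sigma_*\preceq\hat\Sigma\preceq\Sigma_*$.*

*(ii) Given $\hat\Sigma$, we have $\hat\theta\sim\mathcal N(\theta_*,\Sigma_*-\hat\Sigma)$.*

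*(iii) Given $(\hat\theta,\hat\Sigma)$, we have $\theta\sim\mathcal N(\hat\theta,\hat\Sigma)$.*

We call this the *ideal law*. Under it, the output is distributed as the posterior of someone who knows the prior and has seen a signal of precision $\hat\Sigma^{-1}-\Sigma_*^{-1}\succeq0$. The theorem holds for each fixed prior. It needs no hyperprior, and no bound on $\theta_*$ or on the condition number of $\Sigma_*$.

A *decision problem* is a family of strategies $\pi$ with expected payoffs $r_\pi(\theta)$. A strategy may be an entire adaptive experiment, with any likelihood and any horizon.

**Corollary 1.** *Suppose that $|r_\pi(\theta)|\le r(\theta)$ for all $\pi$, where $\mathbb E\,r(\theta)^2\le H^2$. Let $\hat\pi$ be a measurably chosen strategy that is optimal for $\mathcal N(\hat\theta,\hat\Sigma)$. Under the conditions of Theorem 1,*
$$\mathbb E\,r_{\hat\pi}(\theta)\ \ge\ \sup_\pi\mathbb E\,r_\pi(\theta)-2H\sqrt\delta.$$

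The supremum is the value of a decision-maker who knows the prior but has not seen $b$. Thus the history and the weak signal together replace the prior.

**Remark 1 (The $d^2$ Barrier).** Suppose a belief $\hat P$ is computed from the history alone, with or without widening. It is then independent of $\theta$, so calibration to within $\delta$ forces $\mathbb E\,\mathrm{TV}(\hat P,\mathcal N(\theta_*,\Sigma_*))\le2\delta$. The minimax value of this expectation is of order $\min\{1,d/\sqrt n\}$, even when $\Gamma=0$ (Devroye et al. 2020). Such a belief therefore needs order $d^2/\delta^2$ past experiments.

### 3.3 "Exact Thinning" Proof Strategy

After the pilot step, $\vartheta\sim\mathcal N(\mu,\Sigma)$ with $\Sigma=I+\eta B$. Here $\mu$ is small, and $B$ is an unknown symmetric matrix with $\|B\|\le1/2$. In these coordinates we announce the precision $(1+\omega)I$. The announcement would be correct if we thinned our signal from precision $2\omega I$ to
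$$K=(1+\omega)I-\Sigma^{-1}=\omega\,(I+\psi(B)).$$
By Lemma 1 and (1), the resulting posterior mean is $\sqrt\omega\,u^*/(1+\omega)$, where
$$u^*=f(B)\,\mu/\sqrt\omega+g(B)\,\bar b+\mathcal N(0,v(B)).\tag{4}$$
So it suffices to sample $u^*$ without knowing $\mu$ or $B$.

The first ingredient is a way to multiply by $B$. Exponentially tilting a Gaussian shifts its mean by its covariance times the tilt. A small tilt can be carried out by rejection sampling, without knowing the covariance.

**Lemma 2.** *Let $Z\sim\mathcal N(0,A)$ be accepted with probability $\min\{1,e^{\langle y,Z\rangle-1}\}$. The overall acceptance probability exceeds $1/6$. If $q=y^\top Ay\le1/2$, the accepted vector is within TV distance $e^{-1/(8q)}$ of $\mathcal N(Ay,A)$.*

In `Mult` we have $A=aI+\eta B=a\,\nu(B)$. With exact tilts, the subroutine would therefore return
$$\texttt{Mult}(u)=Bu+\mathcal N\big(0,\ \nu(B)/(20\ell)\big).\tag{5}$$

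The second ingredient accounts for this noise. It is far too large to ignore in total variation. But it is Gaussian, and its covariance is a *known function* of $B$. Step 5 evaluates polynomials in $B$ by Horner's rule, and the noise that accumulates is again of this kind. The function $\varphi$ in (3) supplies exactly the variance that is still missing from $v(B)$. Appendix A gives the proof.

## 4. `Meta-Cal` Algorithm

We now return to pricing.

### 4.1 Overview

In each epoch, the seller splits a weak signal off the initialization data and passes it to `Calibrate`. She updates the resulting belief with the rest of the data, and then acts as a Bayesian. Compared with the meta oracle, she loses at most the information in the weak signal.

### 4.2 Algorithm

**Additional Notation.** Set
$$\delta=(2NT)^{-2},\quad \kappa=\max\{1,1/(j_0\underline\lambda)\},\quad \Lambda=\log(3dNT),\quad \epsilon_n=C_3\Lambda^2\sqrt{d/n}.$$
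Let $N_0=\tilde O(d)$ be the least $n$ for which $\epsilon_n\le\min\{1,j_0\underline\lambda/2\}$. We take $C_3$ large enough that Theorem 1 applies in dimension $2d$, with $\epsilon=\epsilon_n$, whenever $N_0\le n\le N$.

**Algorithm 2: `Meta-Cal`**

In epoch $i$, perform the initialization. If the epoch is complete, let $n$ be the number of earlier complete epochs, and proceed as follows.

1. If $n<N_0$, finish the epoch with the optimistic algorithm of Abbasi-Yadkori et al. (2011).
2. If $n\ge N_0$, split $b_i$ into signals with precisions $J'=(\epsilon_n/\underline\lambda)I$ and $J_i-J'$. Run `Calibrate` on the first signal and the history, with $\Gamma=j_0^{-1}I$. Update $\mathcal N(\hat\theta,\hat\Sigma)$ with the second signal. Finish the epoch with the Bayes-optimal policy for the updated belief.
3. In either case, append $J_i^{-1}b_i+\mathcal N(0,j_0^{-1}I-J_i^{-1})$ to the history.

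**Theorem 2.** *Under Assumptions 1–3, a complete epoch preceded by $n\ge N_0$ complete epochs contributes $O(\Lambda^3\lambda_0^{-1}\sqrt{d/n})$ to the meta regret of `Meta-Cal`. In total,*
$$\mathcal R_{N,T}=\tilde O\Big(\lambda_0^{-1}\sqrt{dN}+d\min\{T,\,d\sqrt T\}\Big).$$

For well-conditioned features, this is $\tilde O(d^{3/2}\sqrt N+d^2\sqrt T)$. The number of exploration epochs falls to $\tilde O(d)$, from $\tilde O(d^4T^2)$ in Bastani et al. (2022) and $\tilde O(d^3)$ in Peleg et al. (2022). Moreover, the term that grows with $N$ is no longer multiplied by the regret of an epoch.

The meta oracle pays for the same initialization as the seller. The next result removes this concession.

**Theorem 3.** *Suppose in addition that $N\ge d$ and that each initialization is complete with probability at least $1/2$. Then a variant of `Meta-Cal` achieves*
$$\mathcal R^*_{N,T}=\tilde O\Big(\lambda_0^{-1}d^{1/5}N^{4/5}+d\min\{T,\,d\sqrt T\}\Big).$$

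### 4.3 Proof Strategy

By Theorem 1, the seller's revenue over the $h$ remaining periods is at least $U_h(J_i-J')$, up to a negligible error. The meta oracle earns $U_h(J_i)$. It remains to put a price on a small amount of precision.

**Lemma 3.** *For all $h\le T$, $J\succeq(j_0/2)I$ and $\epsilon>0$,*
$$U_h(J+\epsilon I)-U_h(J)\le C\epsilon\log(3T)/\lambda_0.$$

Comparing the two posteriors directly would lose a factor $\sqrt d$, as well as a factor for the revenue at stake. We instead add the precision one random direction at a time. A whole observation is worth $O(1)$, since the seller can buy it with one period. A fraction $s$ of an observation is worth $\tilde O(s)$, by a change of measure of rank two. Summing the fractions gives the lemma. Appendix B proves Lemma 3 and Theorem 2.

For Theorem 3, the seller must obtain the weak signal without a full initialization. Ordinary observations need at least $2d$ periods to reach full rank. We get around this by simulating many weak observations from a few real ones.

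**Lemma 4.** *Let $0<\epsilon\le j_0$. There is a procedure whose output, jointly with $\theta_i$, is within TV distance $\delta$ of a signal with precision $\epsilon I$. The number of periods it uses is independent of $\theta_i$ and the features, and has mean $\tilde O(\sqrt\epsilon/\lambda_0)$.*

Appendix C proves Lemma 4 and Theorem 3.

### 4.4 Additional Remarks

**What Is Conditioned On.** Theorem 1 conditions on the output, and averages over the rest of the history. The downstream policy must therefore use the history and the weak signal only through $(\hat\theta,\hat\Sigma)$. The same history can be reused in every epoch, because meta regret is a sum of expectations.

**Computation.** The only step of `Meta-Cal` that we do not claim to be efficient is planning under a *given* Gaussian belief, a task that the oracle also faces. A planner that is suboptimal by at most $\Delta$ for every such belief adds at most $\Delta$ per epoch.

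**Thompson Sampling.** Under the ideal law, Thompson sampling started from $\mathcal N(\hat\theta,\hat\Sigma)$ is correctly specified. Every Bayes regret bound for correctly specified Gaussian priors therefore applies to it, up to the effect of the TV error $\delta$. We do not claim Theorem 2 for this variant, since our proof uses the monotonicity of optimal revenue in information.

## 5. Lower Bounds

We first show that the tradeoff in Corollary 1 is optimal in $n$, $d$ and $\kappa$, up to logarithms. The bound applies to all methods, including those tailored to one decision problem.

**Theorem 4.** *In the setting of Section 3.1, let $d\ge8$, $n\ge\kappa^2d$, $\Delta=\frac\kappa6\sqrt{d/n}$ and $\epsilon\le\Delta/8$. Take $\Gamma=\frac\kappa2I$ and $J=2\epsilon I$. There is a decision problem with $|r_\pi(\theta)|\le(1+\|\theta\|)^2$ that has the following property. For every rule $\hat\pi$ based on $(Y_1,\dots,Y_n,b)$, some prior satisfying (2) has*
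$$\mathbb E\,r_{\hat\pi}(\theta)\le\sup_\pi\mathbb E\,r_\pi(\theta)-\Delta/4.$$

Next we show that order $d$ products are needed in the pricing problem itself.

**Theorem 5.** *Let $\sigma=\lambda_e=1$ and $\theta_*=0$. Let the price range be $[1,2]$, and let the features be uniform on $\{\pm d^{-1/2}\}^d$. There are absolute constants $c,\rho>0$ and an integer $C_4$ such that the following holds for all large $d$, with $T=2C_4d$. For every $N\le cd$ and every policy, some $\Sigma_*$ with $\rho I\preceq\Sigma_*\preceq10I$ gives*
$$\mathcal R^*_{N,T}\ge\mathcal R_{N,T}\ge cNT.$$

On these same instances, Theorems 2 and 3 bound the loss per period by $\tilde O((d/N)^{1/2})$ and $\tilde O((d/N)^{1/5})$ when $N\ge d$. Against either oracle, the loss therefore becomes negligible at $N=\tilde\Theta(d)$. Both lower bounds are proved in Appendix D.

## 6. Discussion & Conclusions

A Gaussian prior has order $d^2$ parameters, yet about $d$ past experiments and a little current data can replace it for every purpose. The resulting belief can be handed to any Bayesian method. The same construction applies to clinical trials or to reinforcement learning, provided that each experiment supplies a Gaussian measurement of its parameter.

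Our lower bounds settle the exchange rate and the critical number of products. They do not show that the exponents of $N$ in Theorems 2 and 3 are optimal for pricing. We have also made no attempt to optimize constants or logarithms. Finally, Lemma 2 relies on the fact that tilting a Gaussian only translates it. Which other families of priors can be replaced before they can be learned is an open question.

---

## Appendix

We use four standard bounds (Vershynin 2018, Tropp 2012).

- **(F1)** If $Z\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$, then $\|Z\|\le\|\Sigma\|^{1/2}(\sqrt d+\sqrt{2u})$ with probability at least $1-e^{-u}$.
- **(F2)** For $n\ge d+u$ i.i.d. standard Gaussian or Rademacher vectors in $\mathbb R^d$, we have $\|\frac1n\sum_jZ_jZ_j^\top-I\|\le C\sqrt{(d+u)/n}$ with probability at least $1-2e^{-u}$.
- **(F3)** Consider a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $R$. If its mean is $\succeq\lambda I$, then the sum is $\succeq\lambda I/2$ with probability at least $1-de^{-\lambda/(8R)}$.
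- **(F4)** If $G$ is a $d\times k$ matrix with $k\le d$ and i.i.d. $\mathcal N(0,1/d)$ entries, then $\Pr(\|G\|>2+u)\le e^{-du^2/2}$.

The following lemma converts TV error into payoff error.

**Lemma 5.** *Suppose that two laws of $(\theta,O)$ have the same $\theta$-marginal and are within TV distance $\delta$. If $|F(\theta,O)|\le r(\theta)$ and $\mathbb E\,r(\theta)^2\le H^2$, then the two expectations of $F$ differ by at most $2H\sqrt\delta$.*

*Proof.* Couple the two laws so that they disagree with probability at most $\delta$. On the disagreement event, apply the Cauchy–Schwarz inequality to each copy of $F$. ∎

### A. `Calibrate` Analysis

**Proof of Lemma 2.** With probability at least $1/2$ we have $\langle y,Z\rangle\ge0$. So the acceptance probability is at least $1/(2e)>1/6$.

Let $\phi_A$ be the density of $\mathcal N(0,A)$. Completing the square gives
$$\min\{1,e^{\langle y,z\rangle-1}\}\,\phi_A(z)=e^{q/2-1}\min\{1,e^{1-\langle y,z\rangle}\}\,\phi_A(z-Ay).$$
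Hence the accepted vector is distributed as $Z'\sim\mathcal N(Ay,A)$, conditioned on the success of a coin with bias $\min\{1,e^{1-\langle y,Z'\rangle}\}$. The coin can fail only if $\langle y,Z'\rangle>1$. Since $\langle y,Z'\rangle\sim\mathcal N(q,q)$, this has probability at most $e^{-(1-q)^2/(2q)}\le e^{-1/(8q)}$. ∎

**Proof of Theorem 1.** We identify five sources of error, each of size at most $\delta/5$.

*Step 1: the pilot.* By (2), $\Sigma_*+\Gamma\preceq2\kappa\Sigma_*$. A Gaussian sample covariance is distributed as the empirical second moment of one fewer centered samples. Since $n\ge C\kappa^2(d+L)/\epsilon^2$, (F1) and (F2) show that, with probability at least $1-\delta/5$,
$$\|\Sigma_*^{-1/2}\Sigma_0\Sigma_*^{-1/2}-I\|\le\eta/4,\qquad\|\Sigma_*^{-1/2}(\theta_0-\theta_*)\|\le\sqrt\omega/2.$$
If this event fails, we define the ideal output to be $(\theta_*,\Sigma_*)$, which satisfies (i)–(iii). From now on, condition on a pilot for which the event holds. Then $\vartheta\sim\mathcal N(\mu,\Sigma)$, where
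$$\Sigma=I+\eta B,\qquad\|B\|\le1/2,\qquad\|\mu\|\le\sqrt\omega.$$

Line 2 of the algorithm is well defined, because $\Sigma_0^{-1/2}\Gamma\Sigma_0^{-1/2}\preceq\kappa\Sigma\preceq2\kappa I$. It produces i.i.d. vectors $X\sim\mathcal N(\mu,A)$ with $A=\Sigma+2\kappa I=a\,\nu(B)$. In particular,
$$\bar x\sim\mathcal N(\mu/\sqrt\omega,\ \gamma\,\nu(B)).$$
Line 3 is well defined, because the signal there has precision $\Sigma_0^{1/2}J\Sigma_0^{1/2}\succeq\epsilon\Sigma^{-1}\succeq2\omega I$.

*Step 2: the scalar functions.* We have $\eta\le1/40$, $a\ge3$ and $\gamma\le1/20$. For complex $|z|\le1$, it follows that
$$|f|\le\tfrac{40}{39},\qquad|\psi|\le\tfrac19,\qquad|\nu|\le\tfrac{121}{120}.$$
The expression under the square root in (3) is therefore within $0.007+0.054+0.051<1/8$ of $1/2$. So $f$, $g$ and $\varphi$ are analytic on a neighborhood of the closed unit disc, and are bounded by $2$ on that disc.

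Their Taylor coefficients are real. By Cauchy's estimate, they are at most $2$ in absolute value. Write $f^\ell,g^\ell,\varphi^\ell$ for the Taylor polynomials of degree $\ell$. On $[-\frac12,\frac12]$, each differs from its function by at most $2^{1-\ell}$.

*Step 3: the target.* The matrix $K=\omega(I+\psi(B))$ satisfies $0\preceq K\preceq2\omega I$ and $\Sigma^{-1}+K=(1+\omega)I$. By Lemma 1, thinning the signal $\sqrt\omega\,\bar b$ to precision $K$ gives
$$b'=\sqrt\omega\,g(B)\bar b+\mathcal N(0,\omega\,v(B)).$$
Thus $\sqrt\omega\,u^*=\Sigma^{-1}\mu+b'$, with $u^*$ as in (4). By (1),
$$\vartheta\mid u^*\ \sim\ \mathcal N\Big(\frac{\sqrt\omega\,u^*}{1+\omega},\ \frac I{1+\omega}\Big).$$

Define the ideal output by using $u^*$ in place of $u_0$ in line 6. Given the pilot, the last display is property (iii). Property (ii) follows from joint Gaussianity and the law of total variance. The bounds in (i) follow from $K\succeq0$ and $(1+\omega)(1+\eta/2)\le1+\epsilon$.

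The pilot is independent of $\theta$, and the conditional laws in (ii) and (iii) depend on it only through $\hat\Sigma$. So (i)–(iii) remain true after averaging over the pilot. It remains to compare $(\vartheta,u_0)$ with $(\vartheta,u^*)$.

*Step 4: exact multiplications.* Suppose first that every call to `Mult` obeys (5). Let $e_j$ be the noise added in computing $u_j$. These noises are i.i.d. and independent of $(\vartheta,\bar b,\bar x,\zeta)$. Unrolling line 5 gives
$$u_0=f^\ell(B)\bar x+g^\ell(B)\bar b+\varphi^\ell(B)\zeta+\sum_{j=0}^{\ell-1}B^je_j.$$
Given $(\vartheta,\bar b)$, this vector is Gaussian. Its mean is $f^\ell(B)\mu/\sqrt\omega+g^\ell(B)\bar b$, and its covariance is
$$\gamma\,\nu(B)f^\ell(B)^2+\varphi^\ell(B)^2+\frac{\nu(B)}{20\ell}\sum_{j=0}^{\ell-1}B^{2j}.$$

By (3) and Step 2, this covariance is within $C2^{-\ell}$ of $v(B)$ in operator norm. The mean is within $2^{1-\ell}(1+\|\bar b\|)$ of the mean in (4). Since $v(B)\succeq I/3$, the Kullback–Leibler divergence between the two Gaussians is at most $C4^{-\ell}(d+\|\bar b\|^2)$.

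We have $\mathbb E\|\bar b\|^2\le Cd$. By Pinsker's inequality, the TV distance between $(\vartheta,u_0)$ and $(\vartheta,u^*)$ is at most $C2^{-\ell}\sqrt d$. This is at most $\delta/5$ when $C_1$ is large.

We also need to bound the iterates of this exact recursion. Each of $\bar x$, $\bar b$, $\zeta$ and $e_j$ is Gaussian, with mean of norm at most $1$ and covariance at most $4I$. Moreover,
$$\|u_j\|\le\tfrac12\|u_{j+1}\|+\|e_j\|+\|w_j\|,\qquad\|w_j\|\le2(\|\bar x\|+\|\bar b\|+\|\zeta\|).$$
By (F1) and a union bound, $\max_j\|u_j\|\le R:=C\sqrt{d+L}$ with probability at least $1-\delta/5$.

*Step 5: actual multiplications.* Suppose for now that the history is unlimited. For an input with $\|u\|\le R$, the tilt in `Mult` satisfies
$$q=\frac{u^\top Au}{\tau^2k}\le\frac{40a^2\ell R^2}{\eta^2k}\le\frac C{C_2L}=:q_0.$$
If the accepted vectors were exactly $\mathcal N(Ay,A)$, then $\tau k^{-1/2}\sum_rZ_r$ would have law $\mathcal N(Au,\tau^2A)$. This gives (5). By Lemma 2, the actual call is therefore within TV distance $ke^{-1/(8q_0)}$ of (5).

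Couple the actual recursion with the exact one, call by call, for as long as they agree and the inputs have norm at most $R$. Apart from the exceptional event at the end of Step 4, they separate with probability at most $k\ell e^{-1/(8q_0)}$. Since $\log(k\ell)\le\log C_2+CL$, this is at most $\delta/5$ when $C_2$ is large.

Finally, every proposal is accepted with conditional probability above $1/6$. By a Chernoff bound, $12k\ell$ proposals suffice, except with probability $e^{-k\ell/4}\le\delta/5$. The second half of the history thus needs to contain
$$k_0+24k\ell=O\big(\kappa^2(d+L)L^3/\epsilon^2\big)$$
vectors. Adding the five errors completes the proof. ∎

**Proof of Corollary 1.** Under the ideal law, (iii) gives $\mathbb E[r_{\hat\pi}(\theta)\mid\hat\theta,\hat\Sigma]\ge\mathbb E[r_\pi(\theta)\mid\hat\theta,\hat\Sigma]$ for every $\pi$. Take expectations and apply Lemma 5. ∎

### B. `Meta-Cal` Regret Analysis

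At any price, the expected revenue given $(\theta,x)$ is at most $r(\theta,x)=p_{\max}|\langle\alpha,x\rangle|+p_{\max}^2|\langle\beta,x\rangle|$ in absolute value. For each $x$, the $L^2$ norm of $r(\cdot,x)$ under the prior is at most
$$\bar r=p_{\max}(1+p_{\max})\,x_{\max}\big(S+\overline\lambda^{1/2}\big).$$
The same bound holds for $r(\theta)=\mathbb E_x\,r(\theta,x)$.

A *probe* is a period in which the price is uniform on $\{p_{\min},p_{\max}\}$. Write $\tilde m=(x,px)/\sigma$. A probe reveals $D/\sigma\sim\mathcal N(\langle\tilde m,\theta\rangle,1)$, which amounts to a signal with precision $\tilde m\tilde m^\top$. The matrix $\mathbb E\,\tilde m\tilde m^\top$ is the Kronecker product of a fixed positive definite $2\times2$ matrix with $\mathbb E\,xx^\top$. Hence there are constants $M,c_0>0$ with
$$\|\tilde m\|\le M,\qquad\mathbb E\,\tilde m\tilde m^\top\succeq c_0\lambda_0I.\tag{6}$$

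#### B.1 Intermediate Lemmas

**Lemma 6.** *For every $J\succeq0$ and every $h$, we have $\mathbb E\,U_h(J+\tilde m\tilde m^\top)-U_h(J)\le2\bar r$.*

*Proof.* The case $h=0$ is trivial. Otherwise, starting with a probe shows that $U_h(J)\ge-\bar r+\mathbb E\,U_{h-1}(J+\tilde m\tilde m^\top)$. Dropping the last period shows that $U_h\le U_{h-1}+\bar r$. ∎

**Lemma 7.** *Let $h\le T$, $J\succeq(j_0/2)I$ and $\|m\|\le M$. Write $F(s)=U_h(J+s\,mm^\top)$ and $L_T=\log(3T)$. For $0\le s\le c/L_T$,*
$$F(s)-F(0)\le Cs\,\big[L_T\,(F(1)-F(0))+1\big].$$

*Proof.* Let $Q_s=(\Sigma_*^{-1}+J+s\,mm^\top)^{-1}$ be the posterior covariance. Put $w=Q_0m$ and $\chi=m^\top Q_0m$. Both $\|w\|$ and $\chi$ are bounded by constants. The Sherman–Morrison formula gives
$$Q_s=Q_0-\frac s{1+s\chi}ww^\top=Q_1+\gamma_sww^\top,\qquad\gamma_s=\frac{1-s}{(1+\chi)(1+s\chi)}.$$

Under the law $P_s$, let $\mu\sim\mathcal N(\theta_*,\Sigma_*-Q_s)$ and $t\sim\mathcal N(0,\gamma_s)$ be independent. Then $\mu$ and $\mu+tw$ are distributed as the posterior means at levels $s$ and $1$.

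Fix $s$, and let $\pi(\mu)$ be the optimal policy for $\mathcal N(\mu,Q_s)$. Define the gap
$$\mathcal G(\mu,t)=W_h(\mu+tw,Q_1)-\big[\text{revenue of }\pi(\mu)\text{ under }\mathcal N(\mu+tw,Q_1)\big]\ \ge0.$$
Averaging $\mathcal N(\mu+tw,Q_1)$ over $t$ gives $\mathcal N(\mu,Q_s)$ under $P_s$, and $\mathcal N(\mu,Q_0)$ under $P_0$. The policy $\pi(\mu)$ is optimal for the first of these laws and feasible for the second. Therefore
$$\mathbb E_s\,\mathcal G=F(1)-F(s),\qquad\mathbb E_0\,\mathcal G\ge F(1)-F(0).\tag{7}$$
By Jensen's inequality, we also have $(\mathbb E_0\,\mathcal G^2)^{1/2}\le2T\bar r$.

Next we bound $\log(dP_0/dP_s)$. Since $J\succeq(j_0/2)I$ and $\Sigma_*\succeq\underline\lambda I$, we have $\Sigma_*-Q_0\succeq cI$. The covariance of $\mu$ is smaller under $P_0$ than under $P_s$. So $\mu$ contributes at most
$$\frac12\log\frac{\det(\Sigma_*-Q_s)}{\det(\Sigma_*-Q_0)}\le\frac s2\,w^\top(\Sigma_*-Q_0)^{-1}w\le Cs.$$
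Let $Z=t/\sqrt{\gamma_0}$, which is standard normal under $P_0$. The variable $t$ contributes at most $\frac12Z^2(\gamma_0/\gamma_s-1)\le CsZ^2$.

Using $1-1/x\le\log x$ and $\mathcal G\ge0$, we obtain
$$\mathbb E_0\,\mathcal G-\mathbb E_s\,\mathcal G\le Cs\,\mathbb E_0[\mathcal G\,(1+Z^2)].$$
The event $Z^2\le8L_T$ contributes at most $9L_T\,\mathbb E_0\,\mathcal G$ to the last expectation. By Hölder's inequality, its complement contributes at most $2T\bar r\cdot C\Pr(Z^2>8L_T)^{1/4}\le C$. Hence
$$(1-CsL_T)\,\mathbb E_0\,\mathcal G\le\mathbb E_s\,\mathcal G+Cs.$$
The factor on the left is nonnegative when $c$ is small. Substituting (7) and rearranging proves the lemma. ∎

**Proof of Lemma 3.** Let $\tilde m_1,\dots,\tilde m_K$ be independent copies of $\tilde m$. Set
$$s=\frac{2\epsilon}{c_0\lambda_0K},\qquad J^{(j)}=J+s\sum_{l\le j}\tilde m_l\tilde m_l^\top.$$
For large $K$, Lemmas 6 and 7 give $\mathbb E[U_h(J^{(j)})-U_h(J^{(j-1)})]\le CsL_T$. Summing over $j$ and using the monotonicity of $U_h$,
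$$\Pr\big(J^{(K)}\succeq J+\epsilon I\big)\,\big[U_h(J+\epsilon I)-U_h(J)\big]\le CKsL_T\le C\epsilon L_T/\lambda_0.$$
By (6) and the law of large numbers, the probability on the left tends to $1$ as $K\to\infty$. ∎

#### B.2 Proof of Theorem 2

The seller and the meta oracle earn the same expected revenue during initializations. In particular, incomplete epochs contribute nothing.

Consider a complete epoch $i$, and condition on the initialization features of epochs $1,\dots,i$. This fixes $n$, $J_i$ and $h=T-\mathcal T_i$. The history consists of $n$ i.i.d. draws from $\mathcal N(\theta_*,\Sigma_*+j_0^{-1}I)$, and it is independent of the current epoch.

*Case $n\ge N_0$.* Condition (2) holds for $\Gamma=j_0^{-1}I$ and $J'$. Given $\theta_i$, the second signal is independent of the output of `Calibrate`. Under the ideal law, the seller's updated belief is therefore distributed as the true posterior for a signal of precision $(\hat\Sigma^{-1}-\Sigma_*^{-1})+J_i-J'$. By monotonicity, her revenue under that law is at least $U_h(J_i-J')$.

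By Lemma 5, her actual revenue is lower by at most $2T\bar r\sqrt\delta=\bar r/N$. Since $J_i-J'\succeq(j_0/2)I$, Lemma 3 bounds the regret of the epoch by
$$U_h(J_i)-U_h(J_i-J')+\frac{\bar r}N=O\Big(\frac{\Lambda^3}{\lambda_0}\sqrt{\frac dn}\Big).$$
Each value of $n$ occurs at most once. So these epochs contribute $\tilde O(\lambda_0^{-1}\sqrt{dN})$ in total.

*Case $n<N_0$.* The regret of the epoch is always at most $2T\bar r$. For the other bound, (F1) gives $\|\theta_i\|=\tilde O(\sqrt d)$ with probability $1-\delta$. By Theorem 2 of Abbasi-Yadkori et al. (2011), the ridge estimate is then within $\tilde O(\sqrt d)$ of $\theta_i$ in the $(I+V_{i,t})$-norm for all $t$, except with probability $\delta$.

On these events, optimistic pricing loses at most $\tilde O(\sqrt d)\,\|m_{i,t}\|_{(I+V_{i,t-1})^{-1}}$ in period $t$. The squares of these norms sum to $\tilde O(d)$, by their Lemma 11. So the epoch loses $\tilde O(d\sqrt T)$, even against a seller who knows $\theta_i$. The failure events add $O(T\sqrt\delta)=O(1)$. There are at most $N_0=\tilde O(d)$ such epochs. ∎

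### C. Competing with the Unrestricted Oracle

**Proof of Lemma 4.** For a large constant $C$, set
$$K=\lceil C\Lambda/\lambda_0\rceil,\quad s=\frac{2\epsilon}{c_0\lambda_0K}\le\frac14,\quad R=\sqrt{C\Lambda},\quad q=\min\{1,2\sqrt sR^2\}.$$
Let $\phi$ be the standard normal density, and let $\phi_w$ be the density of $\mathcal N(\sqrt s\,w,1-s)$. Define
$$\mathcal K_w=q^{-1}\big(\phi_w-(1-q)\phi\big).$$
This function integrates to $1$, and its negative part is at most $\phi/q$. It is nonnegative at $z$ whenever $|z|,|w|\le R$. This is clear if $q=1$. Otherwise it follows from
$$\log\frac{\phi_w(z)}{\phi(z)}\ge\frac{-sz^2+2\sqrt s\,zw-sw^2}{2(1-s)}\ge-2\sqrt sR^2=-q.$$

Run $K$ independent rounds, each of which produces a pair $(\tilde m,z)$.

- With probability $q$, spend a period on a probe and record its $\tilde m$. Set $w=D/\sigma$, and draw $z$ from the normalized positive part of $\mathcal K_w$.
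- With probability $1-q$, spend no period. Simulate $\tilde m$ from its known law, and draw $z\sim\mathcal N(0,1)$.

Fix $(\theta_i,\tilde m)$. If we could use $\mathcal K_w$ itself, the density of $z$ would be $(1-q)\phi+q\,\mathbb E_w\mathcal K_w=\mathbb E_w\phi_w$. This is the density of $\mathcal N(\sqrt s\langle\tilde m,\theta_i\rangle,1)$.

Passing to the normalized positive part changes the law of $z$ by at most
$$q\,\mathbb E_w\!\int(\mathcal K_w)_-\le\Pr(|\mathcal N(0,1)|>R)+\Pr(|w|>R\mid\theta_i,\tilde m)$$
in TV. After averaging over $\theta_i$, the variable $w$ is Gaussian with bounded mean and variance. So the total error over the $K$ rounds is at most $Ke^{-cR^2}$. If necessary, enlarge $R^2$ by $C\log K$; the error is then at most $\delta/2$.

The error-free pairs yield the signal $\sqrt s\sum_j\tilde m_jz_j$, whose precision is $s\sum_j\tilde m_j\tilde m_j^\top$. By (6) and (F3), this precision is $\succeq\epsilon I$ with probability at least $1-\delta/2$. In that case, thin the signal to precision $\epsilon I$.

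The number of periods used depends only on the coin tosses. Its mean is $Kq=\tilde O(\sqrt\epsilon/\lambda_0)$. ∎

**Proof of Theorem 3.** Let $n_1=\max\{N_0,\lceil d^{1/5}N^{4/5}\rceil\}$. The policy has two phases.

*Phase 1.* Run `Meta-Cal` until $n_1$ epochs are complete. This takes at most $2n_1$ epochs in expectation.

Apply (F3) to pairs of consecutive periods. It shows that a block of $\tilde O(1/\lambda_0)$ alternating prices reaches the threshold $\lambda_e$ with probability at least $1/2$. Hence $\mathbb E\,\mathcal T_i=\tilde O(1/\lambda_0)$.

For all $t\le T$ and $J\succeq0$, we have $U_T(0)\le U_{T-t}(J)+t\bar r$. So the unrestricted oracle earns at most $2\bar r\,\mathbb E\,\mathcal T_i$ more than the meta oracle in epoch $i$. Combining this with the proof of Theorem 2, Phase 1 costs
$$\tilde O\big(n_1/\lambda_0+d\min\{T,d\sqrt T\}\big).$$

*Phase 2.* Freeze the history and skip the initialization. In each epoch, apply Lemma 4 with $\epsilon=\epsilon_{n_1}/\underline\lambda$, and let $\mathcal T'$ be the number of periods it uses. Pass the resulting signal to `Calibrate`. Then follow the optimal *$T$-period* policy for $\mathcal N(\hat\theta,\hat\Sigma)$ until the epoch ends.

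To analyze this, imagine extending the epoch to $\mathcal T'+T$ periods. By Corollary 1 and Lemmas 4 and 5, the last $T$ periods earn at least $U_T(0)-CT\sqrt\delta$. The seller actually collects the first $T$ periods. The two sets of periods differ in at most $2\mathcal T'$ places, and $\mathcal T'$ is independent of $\theta_i$ and the features. So the epoch costs at most
$$2\bar r\,\mathbb E\,\mathcal T'+C/N=\tilde O\big(\lambda_0^{-1}(d/n_1)^{1/4}\big).$$

Since $N\ge d$, both $n_1$ and $N(d/n_1)^{1/4}$ are $\tilde O(d^{1/5}N^{4/5})$. Adding the two phases proves the theorem. ∎

### D. Proofs of the Lower Bounds

**Proof of Theorem 4.** A strategy is a unit vector $u$ together with a number $t\in[-1,1]$. Its payoff is $-(\langle u,\theta\rangle-t)^2$.

Let $w$ be uniform on the unit sphere. Take $\theta_*=0$ and $\Sigma_*=I-\Delta ww^\top$. Since $\Delta\le1/6$, condition (2) holds. A decision-maker who knows the prior can choose $(u,t)=(w,0)$, and her expected loss is $1-\Delta$.

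Now let $(u,t)$ be chosen by any rule. Given $w$, the data and the rule's randomness, the covariance of $\theta$ is $(\Sigma_*^{-1}+2\epsilon I)^{-1}\succeq\Sigma_*/(1+2\epsilon)$. The rule's expected loss is therefore at least
$$1-2\epsilon-\Delta\,\mathbb E\langle u,w\rangle^2.\tag{8}$$

For $0\le x\le1/2$, we have $\mathrm{KL}(\mathcal N(0,1-x)\,\|\,\mathcal N(0,1))\le x^2/2$. Comparing with the model in which $\Delta=0$ bounds the mutual information:
$$I(w;u)\le I(w;Y_1,\dots,Y_n,\theta)\le\frac{2n\Delta^2}{\kappa^2}+\frac{\Delta^2}2\le\frac d{18}+\frac18.$$

For a fixed unit vector $u$, the even moments of $\sqrt d\,\langle u,w\rangle$ are at most those of a standard normal. Hence $\mathbb E\exp(d\langle u,w\rangle^2/4)\le\sqrt2$. Since $d\ge8$, the Donsker–Varadhan inequality gives
$$\mathbb E\langle u,w\rangle^2\le\frac4d\Big(\frac d{18}+\frac18+\frac{\log2}2\Big)\le\frac12.$$
Thus (8) is at least $1-3\Delta/4$. This is an average over $w$, so some $w$ has at least this loss. ∎

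**Proof of Theorem 5.** Apply (F2) separately to the odd and the even periods. It gives an integer $C_4$ for which $\Pr(\mathcal T_i>C_4d)\to0$ as $d\to\infty$. By a rank count, we also have $\mathcal T_i\ge2d$. The constants below do not depend on $\rho\in(0,1/2)$, which we choose last.

Let $k=\lceil\rho d\rceil$, and let $G$ be a $d\times k$ matrix with i.i.d. $\mathcal N(0,1/d)$ entries. Take $\Sigma_*=\operatorname{diag}(GG^\top,0)+\rho I$. Equivalently,
$$\theta_i=(Gz_i,0)+\sqrt\rho\,\zeta_i,$$
where $z_i\in\mathbb R^k$ and $\zeta_i\in\mathbb R^{2d}$ are standard Gaussian. All expectations now include $G$. Fix an epoch $i\le\rho^2d$.

*Step 1: any policy earns at most $C\rho d$.* Reveal to the seller the vectors $z_1,\dots,z_i$, as well as $Gz_j$ and $\zeta_j$ for all $j<i$. Write $z_i=z^\parallel+z^\perp$, where $z^\parallel$ is the projection of $z_i$ onto the span of $z_1,\dots,z_{i-1}$.

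Given the revealed variables and all earlier data, $\theta_i$ is Gaussian. Its mean is $\mu_0=(Gz^\parallel,0)$, which satisfies $\mathbb E\|\mu_0\|^2\le i$. Its covariance is at most $\varsigma I$, where $\varsigma=\|z_i\|^2/d+\rho$ and $\mathbb E\varsigma^2\le C\rho^2$.

Within the epoch, the posterior mean $\mu_t$ is a martingale. Each increment has conditional second moment at most $\varsigma^2\|m_{i,t}\|^2\le5\varsigma^2$. Hence $\mathbb E\|\mu_t\|^2\le C\rho^2d$ for all $t\le T$.

The feature $x_{i,t}$ is independent of $\mu_{t-1}$ and has covariance $I/d$. So the expected revenue in period $t$ is at most $C(\mathbb E\|\mu_{t-1}\|^2/d)^{1/2}\le C\rho$.

*Step 2: the meta oracle earns at least $c\sqrt\rho\,d$.* We drop the index $i$. Raising the price from $1$ to $2$ changes the expected revenue by $\langle x,u\rangle$, where $u=\alpha+3\beta$. Let $\hat u$ be the conditional mean of $u$, given $G$ and the first $d$ periods.

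Consider the policy that, after the initialization, posts $2$ when $\langle x_t,\hat u\rangle>0$ and posts $1$ otherwise. Prices that depend only on features earn zero in expectation. So this policy earns
$$\sum_{t\le T}\mathbb E\big[\mathbf 1\{\mathcal T<t\}\,\langle x_t,\hat u\rangle_+\big].\tag{9}$$

To bound $\hat u$ from below, let $P$ be the projection onto the range of $G$, and let $b=\sum_{t\le d}x_tD_t$. Then $\mathbb E[b\mid\theta,G]=\alpha+\bar p\beta$ for some fixed $\bar p\in[1,2]$. Since $\alpha$ and $\beta$ are independent and centered given $G$,
$$\mathbb E\langle u,Pb\rangle\ge\mathbb E\|P\alpha\|^2\ge k.$$
Moreover,
$$\mathbb E\|Pb\|^2\le\mathbb E\|P(\alpha+\bar p\beta)\|^2+\sum_{t\le d}\mathbb E\big[\|Px_t\|^2D_t^2\big]\le6k+k\,(6+\mathbb E\|G\|^2)\le Ck.$$
We have $\mathbb E\langle\hat u,Pb\rangle=\mathbb E\langle u,Pb\rangle$. The Cauchy–Schwarz inequality therefore gives $\mathbb E\|\hat u\|^2\ge ck$.

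For $t>d$, the centered variable $X=\langle x_t,\hat u\rangle$ thus has $\mathbb EX^2\ge c\rho$. Given $(x_t,z)$, the variable $\langle x_t,u\rangle$ has law $\mathcal N(0,\|z\|^2/d+10\rho)$. So Jensen's inequality gives $\mathbb EX^4\le C\rho^2$. By Hölder's inequality,
$$\mathbb EX_+=\tfrac12\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{2(\mathbb EX^4)^{1/2}}\ge c\sqrt\rho.$$
Since $\Pr(\mathcal T>T/2)\to0$, each term of (9) with $t>T/2$ is at least $c\sqrt\rho$ for large $d$. The other terms are nonnegative.

*Step 3: choosing a prior.* Fix $\rho$ small enough that the bound in Step 2 is at least twice the bound in Step 1. For $N\le\rho^2d$, the meta regret averaged over $G$ is then at least $c'NT$, for an absolute constant $c'>0$.

For each $G$, the meta regret is at most $CNT(1+\|G\|)$. By (F4), the event $\|G\|>3$ contributes $o(NT)$ to the average. Hence some $G$ with $\|G\|\le3$ has meta regret at least $c'NT/2$. For this $G$, we have $\rho I\preceq\Sigma_*\preceq10I$. ∎
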